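\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bP}{\bar{P}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{A Sharp Consistency Threshold for Optimal Bayesian Feature Selection with Many Correlated Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal Bayesian feature selection (OBFS) screens for biomarkers through a posterior on partitions of the features into correlated blocks. It is known to be strongly consistent for a fixed set of features and a balanced sample. We prove strong consistency with up to $e^{o(n)}$ features, growing blocks, vanishing signals and unbalanced classes, for data that need not be Gaussian. Under a sufficient complexity penalty, an explicit population ratio decides whether OBFS succeeds, and its critical value is exactly $1$. For a fixed set of features, we find the weakest condition that can replace balance. For Gaussian data and the uniform prior, we show that the critical number of features is $n^{1/4}$ and find the exact exponent of convergence.
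\end{abstract}

\section{Introduction}

A typical biomarker study measures many thousands of features on a much smaller number of subjects. The features act in correlated groups of unknown size, and one of the two clinical classes is often rare. An asymptotic guarantee for a screening method is most informative when it allows for all three circumstances.

\emph{Optimal Bayesian feature selection} (OBFS) divides the features into independent blocks, which are ``good'' if their distribution depends on the class and ``bad'' otherwise \citep{D13,FD18}. The case of blocks of size one is a filter, whose consistency was established by \citet{FD19}. For general blocks, \citet{FD20} proved that the posterior converges almost surely to the correct partition, even if the data are not Gaussian. Their theorem fixes the set of features and keeps the class proportions away from zero. Its proof treats one competing partition at a time, so it does not indicate how many features, how large a block or how weak a signal OBFS can handle.

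In growing dimension, the closest results concern a single class. \citet{BBCM} recover a block-diagonal covariance structure by a likelihood with a penalty quadratic in the block sizes. They assume Gaussian data, bounded blocks, signals of order at least $n^{-1/4}$ and a number of features $p$ with $\lim p/n\in(0,1)$, and they leave $p/n\to\infty$ for future work. Bayesian comparison of such partitions is studied by \citet{MG}. Partitions are also special decomposable graphs, for which posterior consistency is proved by \citet{NPM} when $p=O(n^\alpha)$ with $\alpha<1/3$, and by \citet{LC} for larger $p$ with a cap on the total number of edges. These two works give sufficient conditions for convergence in probability under Gaussian data. \citet{NA} treat directed graphs for data that are Gaussian after marginal transformations.

Our main result is Theorem~\ref{thm:main} in Section~\ref{sec:consistency}, which contains the theorem of \citet{FD20} as a special case. It gives almost sure convergence for up to exponentially many features. It restricts only the tails of individual features, and distinct blocks need only be uncorrelated. Its signal condition is sharp, including the constant. We deduce that, for a fixed set of features, balance can be replaced by the requirement that the smaller class grow faster than $\log n$, and by nothing weaker. Theorem~\ref{thm:uniform} then determines how many features OBFS can handle when the prior carries no complexity penalty.

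The proof rests on two classical ideas: the expansion of marginal likelihoods of \citet{S78}, and the comparison of a penalty with almost sure fluctuations, as in \citet{HQ}. Like \citet{FD20}, we move between partitions by splitting and relabeling blocks. The additional work is a two-sided estimate, uniform over partitions, whose error involves only the parameters on which a partition disagrees with the truth, and a reduction from all competitors to submodels of the truth.

\section{Gaussian Optimal Bayesian Feature Selection}

We recall the model of \citet{FD18,FD20}. A \emph{feature partition} $P$ divides $F=\{1,\ldots,p\}$ into blocks and labels each block good or bad. Given $P$, the model treats the blocks as independent and Gaussian. A good block has a separate mean and covariance in each class $y=0,1$, and a bad block has one mean and covariance for both. With $D(d)=d(d+3)/2$, the number of parameters is
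\[
D(P)=2\sum_{A\text{ good}}D(|A|)+\sum_{A\text{ bad}}D(|A|).
\]

The sample has $n$ points, $n_y$ of them in class $y$. A \emph{subsample} is class $0$, class $1$ or the whole sample. Consider a block $A$ of size $d$ and a subsample of size $m$, with sample mean $\hat\mu^A$ and sample covariance $\hat\Sigma^A$ (divisor $m$). A normal-inverse-Wishart prior with hyperparameters $\kappa=\kappa^A$, $\nu=\nu^A$, $S^A$ and $\zeta^A$ gives the marginal likelihood
\begin{align}
\cM(A)&=\pi^{-md/2}\Big(\frac{\nu}{\nu+m}\Big)^{d/2}
\frac{|S^A|^{\kappa/2}}{|S^{A*}|^{(\kappa+m)/2}}
\prod_{j=0}^{d-1}\frac{\Gamma((\kappa+m-j)/2)}{\Gamma((\kappa-j)/2)},\label{eq:M}\\
S^{A*}&=S^A+m\hat\Sigma^A+\frac{\nu m}{\nu+m}(\hat\mu^A-\zeta^A)(\hat\mu^A-\zeta^A)^T.\notag
\end{align}
When subsamples must be distinguished, class $y$ carries the subscript $y$ and the whole sample carries none. A prior $\pi(P)$ leads to the posterior
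\[
\pi^*(P)\propto\pi(P)\cM(P),\qquad
\cM(P)=\prod_{A\text{ good}}\cM_0(A)\cM_1(A)\prod_{A\text{ bad}}\cM(A).
\]
Under an improper normal-inverse-Wishart prior, the factors in \eqref{eq:M} that do not involve $m$ or the data are replaced by a positive constant. If $\pi^*(P)>1/2$, the \emph{maximum number correct} rule, which selects the features that are good with posterior probability above $1/2$, returns exactly the good features of $P$. So does its constrained version when given their number. It is therefore enough to study $\pi^*(P)$.

When $p$ grows, the hyperparameters of different blocks must be related. We use the marginals of a single prior, as in \citet{DL}. Here and below, $K\ge1$ is a constant.

\begin{definition}
The hyperparameters are \emph{compatible} if, for each subsample, $\kappa^A=\alpha+|A|-1$, $\nu^A=\nu$, and $S^A$ and $\zeta^A$ are the restrictions to $A$ of one matrix $S$ and one vector $\zeta$. We require that $\alpha$, $\nu$ and the eigenvalues of $S$ lie in $[1/K,K]$, and that the entries of $\zeta$ lie in $[-K,K]$.
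\end{definition}

\section{Consistency}\label{sec:consistency}

Each sample point has a label and a finite or infinite sequence of features $X_1,X_2,\ldots$. We condition on the labels, and assume that the points are independent and identically distributed within each class. At sample size $n$, OBFS receives the first $p=p_n$ features, and its priors may depend on $n$. Let $\mu_y$ and $\Sigma_y$ be the true mean and covariance of these features in class $y$, and put $\rho_y=n_y/n$. A superscript $A$ denotes restriction to $A$. The sample is \emph{balanced} if $\liminf\rho_y>0$ for both classes. We first recall the target of OBFS, in an equivalent form, and the known theorem.

\begin{definition}[\citealp{FD20}]
Join two features if they are correlated in at least one class. The \emph{unambiguous feature partition} $\bP$ has the connected components as its blocks, and a block $A$ is good if and only if $(\mu_0^A,\Sigma_0^A)\ne(\mu_1^A,\Sigma_1^A)$.
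\end{definition}

\begin{theorem}[\citealp{FD20}]\label{thm:old}
Let $p$ and the OBFS model be fixed, with $\pi(\bP)>0$. If all features have finite fourth moments, $\Sigma_0$ and $\Sigma_1$ have full rank, and the sample is balanced, then $\pi^*(\bP)\to1$ with probability $1$ (w.p.~$1$).
\end{theorem}

We call the blocks of $\bP$ \emph{true blocks}, and write $b=b_n$ for the size of the largest. Our priors charge a factor $\omega=\omega_n\ge1$ per parameter, where $\omega=1$ corresponds to the uniform prior. Put $n_*=n_0n_1/n$, which lies between $\min(n_0,n_1)/2$ and $\min(n_0,n_1)$, and
\[
\lambda=\log(\omega\sqrt n),\quad \lambda_*=\log(\omega\sqrt{n_*}),\quad
\ell=\log p+\log\log n,\quad \ell_*=\log p+\log\log n_* .
\]
The first two quantities measure the cost of a parameter, and the last two measure what it can gain by fitting noise. Let $W=\rho_0\Sigma_0+\rho_1\Sigma_1$, $\delta=\mu_0-\mu_1$ and $\Sigma=W+\rho_0\rho_1\delta\delta^T$. With $\varphi_m(d)=D(d)\log(\omega\sqrt{md})$, define the lack of fit and the penalty of $P$ by
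\begin{align*}
\Phi(P)&=\sum_{A\text{ good}}\sum_y\frac{n_y}2\log|\Sigma_y^A|+\sum_{A\text{ bad}}\frac n2\log|\Sigma^A|,\\
\Lambda(P)&=\sum_{A\text{ good}}\sum_y\varphi_{n_y}(|A|)+\sum_{A\text{ bad}}\varphi_n(|A|),
\end{align*}
and write $L(P)=\Phi(P)-\Phi(\bP)$.

\begin{definition}
$Q$ is a \emph{submodel} of $P$, written $Q\preceq P$, if each block of $Q$ lies in a block of $P$ and each good block of $Q$ lies in a good block of $P$. We write $Q\prec P$ if also $Q\ne P$. The \emph{signal ratio} is
\[
\tau_n=\min_{Q\prec\bP}\frac{L(Q)}{\Lambda(\bP)-\Lambda(Q)},\qquad \min\varnothing=\infty .
\]
\end{definition}

The numerator and denominator are sums of non-negative terms over true blocks, so the minimum is attained by altering a single true block. Thus $\tau_n$ is deterministic and can be computed one block at a time.

The next theorem shows that $\tau_n$ decides consistency. Condition (i) trades moments against dimension. Condition (ii) is a uniform version of full rank, and places no bound on the largest eigenvalue. Condition (iii) replaces balance. Conditions (iv)--(vi) concern the inputs to OBFS. The last two hold, for example, if $\omega=p^{C_0}$ and $\pi(P)\propto\omega^{-D(P)}$ on partitions with blocks of size at most $r$, where $r\ge b$ and $r^2\ell_*=o(n_*)$. The second option in (v) lets the prior charge every partition, including those with blocks larger than $n$.

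\begin{theorem}\label{thm:main}
Let $0<\eta\le1/6$. There is a constant $C_0$, depending only on $K$ and $\eta$ (and on the hyperparameters under the second option in (iv)), with the following property. Suppose that for all large $n$:
\begin{enumerate}
\item[(i)] One of the following holds for all features $f$ and both classes: (a) $\E X_f^4\le K$ and $p$ is fixed; (b) $\E|X_f|^q\le K$ and $p\le n_*^\gamma$, where $0<\gamma<q/4-1$; (c) $\E\exp(X_f^2/K)\le2$.
\item[(ii)] All eigenvalues of $\Sigma_0$ and $\Sigma_1$ are at least $1/K$.
\item[(iii)] $n_*\to\infty$ and $b^2\ell_*=o(n_*)$.
\item[(iv)] Either the hyperparameters are compatible, or both $p$ and the (possibly improper) normal-inverse-Wishart priors are fixed.
\item[(v)] $\pi(P)\le K\omega^{D(\bP)-D(P)}\pi(\bP)$ for all $P$. Further, either $\pi$ charges only partitions with blocks of size at most $r$, where $r^2\ell_*=o(n_*)$, or $\log\omega\ge C_0\ell\log n$.
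\item[(vi)] $\lambda_*\ge C_0\ell_*$ and $\log\omega=o(n)$.
\end{enumerate}
Then the following hold w.p.~$1$.
\begin{enumerate}
\item If $\tau_n\ge1+\eta$ for all large $n$, then $1-\pi^*(\bP)\le(\omega\sqrt{n_*})^{-\eta/8}$ for all large $n$.
\item If $\tau_n\le1-\eta$ along a subsequence, and $\pi(Q)\ge K^{-1}\omega^{D(\bP)-D(Q)}\pi(\bP)$ for all $Q\prec\bP$, then $\pi^*(\bP)\to0$ along that subsequence.
\end{enumerate}
\end{theorem}

From now on, $C$ and $c$ are positive constants that do not depend on $n$, $C_0$, $\eta$ or the parameter $\eps$ below. Every estimate holds w.p.~$1$ for all large $n$, simultaneously over the blocks and partitions concerned. A hat means that $\mu_y$ and $\Sigma_y$ are replaced by $\hat\mu_y$ and $\hat\Sigma_y$. In particular, $\hat\Sigma$ is the covariance of the whole sample. By (iii), we may fix $r=r_n$ with $r/b\to\infty$ and $r^2\ell_*=o(n_*)$, no smaller than the cap in (v) if there is one. A block is \emph{small} if it has at most $r$ features, and a partition is small if all its blocks are. Finally, $w(P)=\omega^{-D(P)}\cM(P)$.

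\begin{proof}
Steps 1 and 2, which use only (i)--(iv), estimate $w(P)/w(\bP)$ for small $P$. Step 3 sums these estimates, Step 4 adds the remaining partitions, and Step 5 proves the converse.

\medskip\noindent\textbf{Step 1.}
Let $Q\preceq P$, and call the blocks of $Q$ \emph{cells}. We obtain $Q$ by splitting the blocks of $P$ into cells and then relabeling some cells from good to bad. If a block $A$ has size $d$ and its largest cell has size $a$, the number of pairs of its features that are separated is
\begin{equation}\label{eq:sA}
s_A=D(d)-\sum_{E\subseteq A}D(|E|)\ge d(d-a)/2,
\end{equation}
where $E$ runs over cells. Define
\[
s=\sum_As_A,\qquad g=\sum_{E\text{ relabeled}}D(|E|),\qquad
U(P,Q)=\ell s+\ell_*g,\qquad H(P,Q)=\Lambda(P)-\Lambda(Q).
\]
The blocks of $P$ that are split or relabeled contain at most $2s+g$ features. Splitting $A$ lowers its penalty in a subsample of size $m$ by at least $s_A\log(\omega\sqrt{md})$. Relabeling $E$ lowers the penalty by exactly
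\[
h(E)=D(|E|)\log\big(\omega\sqrt{n_*|E|}\big).
\]
Since $n_0n_1=nn_*$, it follows that
\begin{equation}\label{eq:H}
H(P,Q)\ge\lambda s+\lambda_*g,\qquad H(P,Q)\ge\lambda_*\big(D(P)-D(Q)\big).
\end{equation}

By the matrix determinant lemma, $\Phi=\Psi+V$. Here $\Psi$ is defined like $\Phi$ with $W$ in place of $\Sigma$, and
\[
V(P)=\sum_{A\text{ bad}}v(A),\qquad v(A)=\frac n2\log(1+t^A),\qquad t^A=\rho_0\rho_1(\delta^A)^T(W^A)^{-1}\delta^A .
\]
Let $J(M,N)=\tr(N^{-1}M-I)-\log|N^{-1}M|\ge0$ be Stein's loss, and let $[M]$ be $M$ with the entries between different cells set to zero. The trace terms cancel in the following sum, so
\begin{equation}\label{eq:Psi}
\begin{split}
2\big(\Psi(Q)-\Psi(P)\big)={}&\sum_{A\text{ good in }P}\sum_yn_yJ(\Sigma_y^A,[\Sigma_y^A])
+\sum_{A\text{ bad in }P}nJ(W^A,[W^A])\\
&+\sum_{E\text{ relabeled}}\sum_yn_yJ(\Sigma_y^E,W^E).
\end{split}
\end{equation}

\medskip\noindent\textbf{Step 2.}
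Given a small $P$, let $Q=P\wedge\bP$ consist of the non-empty intersections of blocks of $P$ with true blocks, where an intersection is good if both of its parents are. Then $Q\preceq P$ and $Q\preceq\bP$. Write $H_+=H(P,Q)$ and $H_-=H(\bP,Q)$, and define $U_+$ and $U_-$ likewise.

Distinct cells in a block of $P$ are uncorrelated, and a cell relabeled in passing from $P$ to $Q$ lies in a bad true block. Hence every term in \eqref{eq:Psi} vanishes and $\Psi(P)=\Psi(Q)$. Since $V(\bP)=0$,
\begin{equation}\label{eq:L}
L(P)=\big(\Psi(Q)-\Psi(\bP)\big)+V(P),
\end{equation}
and both terms are non-negative. For the sample version we have
\[
\hat L(P)=\big(\hat\Psi(Q)-\hat\Psi(\bP)\big)-\big(\hat\Psi(Q)-\hat\Psi(P)\big)+\hat V(P)-\hat V(\bP).
\]
Bad blocks shared by $P$ and $\bP$ cancel from the last difference. Every other bad block of $P$ or $\bP$ lies in a block that is altered in passing from $P$ or $\bP$ to $Q$. By Step 1, the total size of these bad blocks is at most $4(U_++U_-)/\ell_*$. Lemma~\ref{lem:perturb} therefore gives $|\hat L(P)-L(P)|\le\eps L(P)+C\eps^{-1}(U_++U_-)$ for any fixed $\eps\in(0,1)$. Applying Lemma~\ref{lem:laplace} to the pairs $(P,Q)$ and $(\bP,Q)$, we obtain
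\begin{equation}\label{eq:key}
\Big|\log\frac{w(P)}{w(\bP)}+L(P)+H_+-H_-\Big|\le\eps L(P)+\frac C\eps(U_++U_-).
\end{equation}

\medskip\noindent\textbf{Step 3.}
The function $\frac12\log m-C_0\log\log m$ is eventually increasing, so (vi) also gives $\lambda\ge C_0\ell$. By \eqref{eq:H}, $U_\pm\le H_\pm/C_0$. Take $\eps=\eta/10$ and $C_0\ge C\eps^{-2}$. The right side of \eqref{eq:key} is then at most $\eps(L(P)+H_++H_-)$. If $\tau_n\ge1+\eta$, Lemma~\ref{lem:local} yields
\[
\log\frac{w(P)}{w(\bP)}\le-(1-\eps)\Big(\big(1+\tfrac\eta2\big)H_-+\tfrac18H_+\Big)+(1+\eps)H_-\le-\frac\eta4(H_++H_-).
\]
List the pairs of features that share a block in exactly one of $P$ and $\bP$, and the features whose labels differ. This list determines $P$, and its items come from a set of size at most $p^2$. By \eqref{eq:H}, its length is at most $(H_++H_-)/\lambda_*$. For $C_0\ge32/\eta$ we have $p^2\le e^{\eta\lambda_*/16}$, and so
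\begin{equation}\label{eq:small}
\sum_{P\ne\bP,\ P\text{ small}}\frac{w(P)}{w(\bP)}\le\big(1+e^{-\eta\lambda_*/4}\big)^{p^2}-1\le2e^{-3\eta\lambda_*/16}.
\end{equation}

\medskip\noindent\textbf{Step 4.}
Partitions that are not small matter only under the second option in (v), where $\omega\ge np$. Given such a $P$, replace each large block $A$ by its intersections with the true blocks, all labeled good. By Lemma~\ref{lem:large}, the resulting small partition $P'$ satisfies $w(P)\le w(P')\prod_{A\text{ large}}\omega^{-|A|^2/8}$. Since $P'$ and the labeled large blocks determine $P$,
\[
\sum_{P\text{ not small}}w(P)\le\Big\{\exp\Big(\sum_{d>r}2p^d\omega^{-d^2/8}\Big)-1\Big\}\sum_{P'\text{ small}}w(P')\le e^{-\lambda_*}\sum_{P'\text{ small}}w(P').
\]
Together with \eqref{eq:small} and (v), this gives $1-\pi^*(\bP)\le2K(e^{-3\eta\lambda_*/16}+e^{-\lambda_*})\le e^{-\eta\lambda_*/8}$, which is Part 1.

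\medskip\noindent\textbf{Step 5.}
If $\tau_n\le1-\eta$, let $P\prec\bP$ attain the minimum that defines $\tau_n$. Then $H_+=0$ and $L(P)\le(1-\eta)H_-$. By \eqref{eq:key} and the choice of constants in Step 3,
\[
\log\frac{w(P)}{w(\bP)}\ge\big(1-\eps-(1+\eps)(1-\eta)\big)H_-\ge\eta\lambda_*/2 .
\]
Thus $\pi^*(\bP)\le Ke^{-\eta\lambda_*/2}$, which proves Part 2.
\end{proof}

The following five lemmas assume (i)--(iv).

\begin{lemma}\label{lem:entry}
All entries of $\hat\mu_y-\mu_y$ and $\hat\Sigma_y-\Sigma_y$ are at most $C\sqrt{(\log p+\log\log n_y)/n_y}$ in absolute value. In particular, they are at most $C\sqrt{\ell/n_y}$ and at most $C\sqrt{\ell_*/n_*}$, and $\hat\Sigma_y^A-\Sigma_y^A\to0$ in operator norm uniformly over small $A$.
\end{lemma}

\begin{proof}
The means are bounded, so it suffices to treat averages of $Y=X_j$ and $Y=X_iX_j$, $i\le j$, over the first $m$ points of one class. Under (a), this is the law of the iterated logarithm \citep{HW}. Otherwise, we use the maximal form of Bernstein's inequality. If $\E|Y-\E Y|^l\le l!\,\sigma^2B^{l-2}/2$ for all $l\ge2$, then one of the first $T$ centered partial sums exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2T\sigma^2+2Bx)\}$. Take $T=2^k$ with $T/2<m\le T$, and $x=C\sqrt{T\log(jk)}$.

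Under (c), $\sigma$ and $B$ are bounded, and by (iii) we need only consider $\log j\le T$. For large $C$, the probability is then at most $2(jk)^{-3}$.

Under (b), we need only consider $j\le T^\gamma$. Choose $a<1/4$ with $qa>1+\gamma$ and $(q-2)a>1/2$, and replace $X_j$ by $X_j1\{|X_j|\le T^a\}$. This changes the first $T$ points with probability at most $KT^{1+\gamma-qa}$, which is summable in $k$. It changes $\E Y$ by at most $2KT^{-(q-2)a}=o(T^{-1/2})$. Now $\sigma$ is bounded and $B=2T^{2a}$, so $Bx=o(T)$ and the bound $2(jk)^{-3}$ holds again.

There are $j+1$ choices of $Y$ for each $j$, so the bounds are summable and the Borel--Cantelli lemma applies. The remaining claims hold because $(\log p+\log\log m)/m$ decreases for large $m$ and $r^2\ell_*=o(n_*)$.
\end{proof}

\begin{lemma}\label{lem:laplace}
For a small block $A$ of size $d$ and a subsample of size $m$,
\begin{equation}\label{eq:laplace}
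\log\cM(A)=-\frac{md}2\log(2\pi e)-\frac m2\log|\hat\Sigma^A|-\frac{D(d)}2\log(md)+R(A),
\end{equation}
where $|R(A)|\le Cd^2$. Moreover, for small $P$ and $Q\preceq P$,
\[
\Big|\log\frac{w(P)}{w(Q)}+\hat\Phi(P)-\hat\Phi(Q)+H(P,Q)\Big|\le C(s+g).
\]
\end{lemma}

\begin{proof}
Put $R(\varnothing)=0$. We claim that
\begin{equation}\label{eq:incr}
|R(A)-R(A\setminus\{f\})|\le C|A|\qquad(f\in A).
\end{equation}
This gives $|R(A)|\le Cd^2$. It also shows that $R(A)-\sum_{E\subseteq A}R(E)=O(d(d-a))=O(s_A)$, by comparing $A$ with its largest cell and using \eqref{eq:sA}. Relabeling a cell $E$ changes the remainders by $O(|E|^2)$. The lemma therefore follows from \eqref{eq:incr}.

Suppose the hyperparameters are compatible. By Lemma~\ref{lem:entry}, in each subsample $\hat\Sigma^A\ge I/(2K)$, and the entries of $\hat\Sigma^A$ and $\hat\mu^A$ are bounded. The matrix $S^{A*}-m\hat\Sigma^A$ is positive definite with trace $O(d)$, so
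\[
\log|S^{A*}|=d\log m+\log|\hat\Sigma^A|+O(d/m).
\]
For $0\le j<d\le m$, Stirling's formula gives
\[
\log\frac{\Gamma((\alpha+j+m)/2)}{\Gamma((\alpha+j)/2)}=\frac m2\log\frac m{2e}+\frac{\alpha+j-1}2\log m-\frac j2\log(j+1)+e_j,
\]
where $e_j=O(j+1)$ does not depend on $A$. Substitution in \eqref{eq:M} yields
\[
R(A)=\sum_{j<d}e_j+\Big\{\frac{D(d)}2\log d-\sum_{j<d}\frac j2\log(j+1)\Big\}+\frac{\alpha+d-1}2\log\frac{|S^A|}{|\hat\Sigma^A|}+O(d).
\]
As $D(d)-D(d-1)=d+1$, the term in braces has increments $O(d)$. Deleting a feature divides $|S^A|$ and $|\hat\Sigma^A|$ by Schur complements, each lying between the smallest eigenvalue and a diagonal entry. The logarithm in the third term thus has increments $O(1)$ and size $O(d)$, and \eqref{eq:incr} follows. If instead $p$ and the priors are fixed, the same expansion gives $R(A)=O(1)$, and \eqref{eq:incr} is immediate.
\end{proof}

\begin{lemma}\label{lem:perturb}
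Fix $\eps\in(0,1)$. For small $P$, $Q\preceq P$ and small $A$,
\begin{align*}
\big|\hat\Psi(Q)-\hat\Psi(P)-\Psi(Q)+\Psi(P)\big|&\le\eps\big(\Psi(Q)-\Psi(P)\big)+C\eps^{-1}U(P,Q),\\
|\hat v(A)-v(A)|&\le\eps v(A)+C\eps^{-1}|A|\ell_* .
\end{align*}
\end{lemma}

\begin{proof}
For positive definite $M$ and $N$, put $N_u=(1-u)N+uM$. Taylor's formula for $-\log|N_u|$ gives
\begin{equation}\label{eq:taylor}
J(M,N)=\|M-N\|_{M,N}^2,\qquad\|Z\|_{M,N}^2=\int_0^1(1-u)\tr\big(N_u^{-1}ZN_u^{-1}Z\big)\,du .
\end{equation}
This defines a Euclidean norm on symmetric matrices $Z$. Suppose that $M,N\ge I/K$, and that $\hat M-M$ and $\hat N-N$ are $o(1)$ in operator norm. Since $\tr(XZYZ)$ is increasing in each of the positive definite matrices $X$ and $Y$, we have $\|Z\|_{M,N}\le K\|Z\|_F$ and $\|Z\|_{\hat M,\hat N}=(1+o(1))\|Z\|_{M,N}$. The triangle inequality now gives
\[
|J(\hat M,\hat N)-J(M,N)|\le\eps J(M,N)+C\eps^{-1}\|(\hat M-\hat N)-(M-N)\|_F^2 .
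\]

By Lemma~\ref{lem:entry}, this applies to every term of \eqref{eq:Psi}. In the first two sums, the error matrix has at most $2s_A$ non-zero entries, whose squares are at most $C\ell/n_y$ and $C\ell/n$, respectively. In the third sum, $\Sigma_y-W=\pm\rho_{1-y}(\Sigma_0-\Sigma_1)$ and $\sum_yn_y\rho_{1-y}^2=n_*$, so the weighted squared error for $E$ is at most $C|E|^2\ell_*$. This proves the first bound.

Next, $\hat W^A-W^A=o(1)$ in operator norm and $\rho_0\rho_1\|\hat\delta^A-\delta^A\|^2\le C|A|\ell_*/n$. Hence $\hat t^A\le(1+\eps)t^A+C\eps^{-1}|A|\ell_*/n$, and the same holds with $t^A$ and $\hat t^A$ exchanged. The second bound follows from $\log(1+(1+\eps)t+x)\le(1+\eps)\log(1+t)+x$ for $t,x\ge0$.
\end{proof}

The next lemma is needed because $v$ is not additive. Placing several shifted features in one bad block fits better than keeping them in separate bad blocks, so $P$ can fit better than $P\wedge\bP$.

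\begin{lemma}\label{lem:local}
Suppose $\tau_n\ge1+\eta$ with $0<\eta\le1/6$, and $\log\omega=o(n)$. In the notation of Step 2,
\[
L(P)+\tfrac78H_+\ge(1+\eta/2)H_- .
\]
\end{lemma}

\begin{proof}
For a bad cell $E$ of $Q$, let $u(E)=\min\{v(E),(1+\eta)h(E)\}$. Form $Q'$ by labeling good those bad cells with $u(E)<v(E)$. They have $v(E)>0$ and so lie in good true blocks. Hence $Q\preceq Q'\preceq\bP$, and $\Psi(Q')\le\Psi(Q)$ by \eqref{eq:Psi}. By assumption, $L(Q')\ge(1+\eta)H(\bP,Q')$. Adding $(1+\eta)h(E)$ to both sides for each changed cell gives
\begin{equation}\label{eq:local1}
\Psi(Q)-\Psi(\bP)+\sum_{E\text{ bad in }Q}u(E)\ge(1+\eta)H_- .
\end{equation}
Bad cells inside good blocks of $P$ have $u(E)=0$.

Let $A$ be a bad block of $P$ of size $d$. Splitting $A$ contributes an amount $H_A\ge s_A\log(\omega\sqrt{nd})$ to $H_+$. Since $W^A=[W^A]$, we have $t^A=\sum_{E\subseteq A}t^E$. We show that
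\begin{equation}\label{eq:local2}
v(A)+\tfrac78H_A\ge(1-o(1))\sum_{E\subseteq A}u(E).
\end{equation}
First let $d\ge12$, and let $E_1$ be a largest cell, of size $a$. Then $v(A)\ge u(E_1)$. The other cells have size at most $d/2$, so by \eqref{eq:sA},
\[
\sum_{E\ne E_1}D(|E|)\le\tfrac12(d-a)(d/2+3)\le\tfrac34s_A .
\]
Their values of $u$ therefore sum to at most $\frac34(1+\eta)H_A\le\frac78H_A$. Now let $d<12$. The numbers $x_E=2u(E)/n$ satisfy $x_E\le t^E$ and $\sum_Ex_E=O(\lambda_*/n)=o(1)$. Thus $v(A)\ge\frac n2\log(1+\sum_Ex_E)\ge(1-o(1))\sum_Eu(E)$.

This proves \eqref{eq:local2}. Sum it over $A$ and use \eqref{eq:L} and \eqref{eq:local1}.
\end{proof}

\begin{lemma}\label{lem:large}
Suppose $\log\omega\ge C_0\ell\log n$ with $C_0$ large. Replacing a block $A$ of size $d>r$ by its intersections with the true blocks, all labeled good, multiplies $w$ by at least $\omega^{d^2/8}$.
\end{lemma}

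\begin{proof}
For fixed $p$ there is eventually no such block, so assume that the hyperparameters are compatible. Since $(\log\Gamma)'(u)\le\log u$, for $x,z>0$ we have
\[
\log\frac{\Gamma(x+z)}{\Gamma(x)}\le\int_0^z\log(x+u)\,du\le z\log\frac ze+x+x\log\Big(1+\frac zx\Big).
\]
Using this and $S^{A*}\ge S^A$ in \eqref{eq:M}, we find for every $d$ that
\begin{equation}\label{eq:crude}
\log\cM(A)\le-\frac{md}2\log(2\pi e)-\frac m2\log|S^{A*}/m|+Cd^2\log n .
\end{equation}
Let $N_y=\hat\Sigma_y^A+I/(Kn)$. Then $S_y^{A*}/n_y\ge N_y$ and $S^{A*}/n\ge\rho_0N_0+\rho_1N_1$. By concavity of the log determinant, the determinant terms that \eqref{eq:crude} assigns to $A$ total at most $-\frac12\sum_yn_y\log|N_y|$, under either label.

Take the intersections $E$ as cells. They are small, so the eigenvalues of $[N_y]$ lie in $[1/(2K),Cb]$. The eigenvalues $x_i$ of $[N_y]^{-1}N_y$ are thus at least $n^{-2}$, and on that range $x-1-\log x\le C(x-1)^2\log n$. Distinct cells are uncorrelated, so by Lemma~\ref{lem:entry},
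\[
\log\frac{|[N_y]|}{|N_y|}=\sum_i(x_i-1-\log x_i)\le C\|N_y-[N_y]\|_F^2\log n\le\frac{Cd^2\ell\log n}{n_y}.
\]
Also $|[N_y]|\ge\prod_E|\hat\Sigma_y^E|$. Applying \eqref{eq:laplace} to the cells, we conclude that
\[
\max\{\cM(A),\,\cM_0(A)\cM_1(A)\}\le e^{Cd^2\ell\log n}\prod_E\cM_0(E)\cM_1(E).
\]
The block $A$ has at least $d^2/2$ parameters, while the cells have at most $4bd\le d^2/4$ in total. The lemma follows for $C_0\ge8C$.
\end{proof}

We next express the threshold in terms of individual means and correlations.

\begin{definition}
For $0<\beta\le1$, $\bP$ is \emph{$\beta$-separated} if the following hold:
\begin{enumerate}
\item Each true block is connected by pairs whose correlation has absolute value at least $\beta$ in some class.
\item On each good true block, some entry of $\mu_0-\mu_1$ or $\Sigma_0-\Sigma_1$ has absolute value at least $\beta$.
\end{enumerate}
\end{definition}

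\begin{corollary}\label{cor:beta}
Assume (i)--(iv), and let $\bP$ be $\beta$-separated, where $\beta$ may depend on $n$. Then $\tau_n\ge cn_*\beta^2/(b^2\lambda)$, and $L(P)\ge cn_*\beta^2$ unless $\bP\preceq P$. In particular, under (i)--(vi), $\pi^*(\bP)\to1$ w.p.~$1$ whenever $n_*\beta^2\ge Cb^2\log(\omega\sqrt n)$ for all large $n$.
\end{corollary}

\begin{proof}
Let $Q\prec\bP$ alter the true block $A$. This block contributes at most $Cb^2\lambda$ to $H(\bP,Q)$. We show that it contributes at least $cn_*\beta^2$ to $L(Q)$, using \eqref{eq:Psi} for the pair $(\bP,Q)$. Stein's loss is twice a Kullback--Leibler divergence, so it cannot increase on passing to principal submatrices.

If $A$ is split, some separated pair has correlation at least $\beta$ in absolute value. The corresponding loss is at least $-\log(1-\beta^2)\ge\beta^2$. If $A$ is relabeled whole and a covariance entry differs by at least $\beta$, restrict to the one or two features involved. The eigenvalues are then bounded, and \eqref{eq:taylor} gives $\sum_yn_yJ(\Sigma_y^A,W^A)\ge cn_*\beta^2$. If instead a mean differs by at least $\beta$, then $t^A\ge c\rho_0\rho_1\beta^2$, so $v(A)\ge cn_*\beta^2$. This bounds $\tau_n$.

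For the bound on $L(P)$, take $Q=P\wedge\bP$ in \eqref{eq:L}, which holds for every $P$. A true block that is relabeled whole lies in a bad block of $P$, and $v$ is increasing under inclusion.
\end{proof}

With $\omega=p^{C_0}$ and a cap on the block size, the requirement becomes $n_*\beta^2\ge C'b^2\log(np)$ for a constant $C'$. For bounded blocks, fixed $\beta$ and a balanced sample, this allows $\log p=o(n)$. For bounded blocks and $p\ge n^c$, the order of $\beta$ is the best possible. Indeed, by Fano's inequality, no method can reliably locate one feature with mean shift $\beta$ among $p$ independent unit-variance Gaussian features when $n_*\beta^2=o(\log p)$.

The factor $b^2$ cannot be removed. Let both classes be centered Gaussian with $\Sigma_y(i,j)=\beta^{|i-j|}$ for a fixed $\beta\in(0,1)$, so that $b=p$. Take a balanced sample and $\pi(P)\propto\omega^{-D(P)}$, with $\log n\ll\log\omega\ll n$, $p\to\infty$ and $p^2=O(n/\log\omega)$. Then (i)--(vi) hold. Put $I_\beta=-\frac12\log(1-\beta^2)$. If $Q$ has $k$ cells, order them so that each after the first contains a neighbor of an earlier cell. Adding the cells one at a time gives $L(Q)\ge(k-1)nI_\beta$. On the other hand, $H(\bP,Q)\le(1+o(1))\frac{k-1}{2k}p^2\log\omega$. Cutting the chain in the middle attains both bounds with $k=2$, so
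\[
\tau_n\sim\frac{4nI_\beta}{p^2\log\omega}.
\]
Thus the critical length of a chain of correlation, beyond which OBFS fails to recover it, is asymptotic to $2\sqrt{nI_\beta/\log\omega}$.

\begin{corollary}\label{cor:balance}
Fix $p$, the OBFS model, and a sequence of labels with $n_*\to\infty$. If $\min(n_0,n_1)/\log n\to\infty$, then Theorem~\ref{thm:old} holds without the assumption of balance. Otherwise, if $p\ge2$ and $\pi$ charges all partitions, there are Gaussian classes with full-rank covariances for which $\liminf\pi^*(\bP)=0$ w.p.~$1$.
\end{corollary}

\begin{proof}
Conditions (i)--(vi) hold with $\omega=1$, the cap $r=p$ and a large $K$, and $\bP$ is $\beta$-separated for a fixed $\beta$. Corollary~\ref{cor:beta} gives the first claim. For the second, suppose without loss of generality that $n_0=O(\log n)$ along a subsequence. Let all features be standard Gaussian and independent, except that features $1$ and $2$ have correlation $\beta$ in class $0$. Separating them into two good blocks shows that $\tau_n\le-n_0\log(1-\beta^2)/\log n$. For small $\beta>0$ this is below $1/2$ along the subsequence, and Part 2 of Theorem~\ref{thm:main} applies.
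\end{proof}

Finally, we examine Condition (vi). The first part of the next theorem shows that $\lambda$ must in general be at least of order $\log p$. The second part shows that the resulting bound is exact for Gaussian data and the uniform prior.

\begin{theorem}\label{thm:uniform}
Assume (i)--(iv). The following hold w.p.~$1$.
\begin{enumerate}
\item Let $\pi(P)\propto\omega^{-D(P)}$, possibly with a cap of at least $\max(b,2)$ on the block size. If $\bP$ has $k\ge2$ bad blocks of size one, then for all large $n$,
\[
\frac{1-\pi^*(\bP)}{\pi^*(\bP)}\ge\frac{ck^2}{\omega\sqrt n}.
\]
\item Let $\pi$ be uniform, the classes Gaussian, the sample balanced, and $\bP$ be $n^{-1/4}$-separated. If $p\le n^\gamma$ with $\gamma<1/4$, then $1-\pi^*(\bP)\le n^{2\gamma-1/2+o(1)}$.
\end{enumerate}
Hence, if $p=\lfloor n^\gamma\rfloor$, $\liminf k/p>0$ and the other assumptions of Part 2 hold, then $\pi^*(\bP)\to1$ if and only if $\gamma<1/4$. For $0<\gamma<1/4$, we then have $1-\pi^*(\bP)=n^{2\gamma-1/2+o(1)}$.
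\end{theorem}

\begin{proof}
Merging two bad singletons into a bad block does not increase $\hat\Phi$, by Hadamard's inequality, and it increases $\Lambda$ by $\lambda+O(1)$. By Lemma~\ref{lem:laplace}, each of these $k(k-1)/2$ partitions has $w(P)\ge ce^{-\lambda}w(\bP)$. This proves Part 1.

We prove Part 2 in four steps. Here $\omega=1$, and we may take $r\ge p$, so that all partitions are small. Constants may now depend on $\gamma$, the class proportions and a small fixed $\eps>0$.

\medskip\noindent\textbf{Step 1.}
If $\bP\not\preceq P$, then \eqref{eq:key} and Corollary~\ref{cor:beta} give $\log(w(P)/w(\bP))\le-c\sqrt n+Cp^2\log n$. There are at most $(2p)^p$ partitions, so these ratios sum to at most $e^{-c\sqrt n}$. If $\bP\prec P$, put $\Delta=D(P)-D(\bP)$ and $G(P)=\hat\Phi(\bP)-\hat\Phi(P)$. Lemma~\ref{lem:laplace} and \eqref{eq:H} give
\begin{equation}\label{eq:super}
w(P)/w(\bP)\le C^\Delta n^{-\Delta/2}e^{G(P)}.
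\end{equation}

\medskip\noindent\textbf{Step 2.}
Let $\bP\prec P$, and standardize each true block $B$ by $Z^B=(\Sigma_y^B)^{-1/2}(X^B-\mu_y^B)$. This leaves $G(P)$ unchanged, and the $Z_i$ are independent standard normals. Let $\xi'$ list the products $Z_iZ_j$ over pairs from different true blocks that share a bad block of $P$. Let $\xi$ list the same products for good blocks of $P$. For each bad true block that $P$ labels good, append to $\xi$ the variables $Z_i$, $(Z_i^2-1)/\sqrt2$ and $Z_iZ_j$, $i<j$, of that block. Both vectors are centered, with identity covariance and dimension at most $\Delta$. Let $\Xi_0$ and $\Xi_1$ be the sums of $\xi$ over the two classes, and let $\Xi_2$ be the sum of $\xi'$ over all $n_2=n$ points. The three underlying random walks are independent, because they use disjoint sets of normals.

Now work in standardized coordinates, with the true blocks as cells. The quantity $G(P)$ is a sum of terms $\frac m2J(\hat\Sigma^A,[\hat\Sigma^A])$, one for each block $A$ of $P$ and each subsample it uses, together with one term for each relabeled true block $B$. Since $\log|M|\le\tr(M-I)$, the latter term satisfies
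\[
\frac n2\log|\hat\Sigma^B|-\sum_{y=0,1}\frac{n_y}2\log|\hat\Sigma_y^B|\le\sum_{y=0,1}\frac{n_y}2\big(J(\hat\Sigma_y^B,I)+\|\hat\mu_y^B\|^2\big).
\]
By Lemma~\ref{lem:entry}, all these matrices are $I+o(1)$ in operator norm. Thus \eqref{eq:taylor} gives $J(M,N)=(\frac12+o(1))\|M-N\|_F^2$ in every term. Also $\|\hat\mu_y^B\|^2\le C|B|\ell/n$ for every true block $B$, so centering changes the listed averages of products by a vector of squared norm at most $C\Delta\ell^2/n^2$. Therefore
\begin{equation}\label{eq:G}
G(P)\le(1+\eps)\sum_{i=0}^2\frac{\|\Xi_i\|^2}{2n_i}+\Delta .
\end{equation}
Lemma~\ref{lem:entry} also gives $\|\Xi_i\|^2/n_i\le Cp^2\ell=o(n)$.

\medskip\noindent\textbf{Step 3.}
Let $T$ be a power of $2$ and $T\le n\le2T$, so that each $n_i$ lies in $[cT,2T]$. Write $\Xi_i(m)$ for the $i$th walk after $m$ steps. For a small constant $c'$, put
\[
Y_i=\min\Big\{c'T,\ \max_{cT\le m\le2T}\frac{\|\Xi_i(m)\|^2}{2m}\Big\},\qquad Y=Y_0+Y_1+Y_2 .
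\]
By Step 2, $G(P)\le(1+\eps)Y+\Delta$.

For a unit vector $u$, a rotation of the normals writes $u^T\xi$ as $\sum_j\{a_j(Z_j^2-1)/\sqrt2+b_jZ_j\}$ with $\sum_j(a_j^2+b_j^2)=1$. Hence, for $0<\theta<1/\sqrt2$,
\[
\log\E e^{\theta u^T\xi}\le\frac{\theta^2}{2(1-\sqrt2\,\theta)},
\]
and the same holds for $\xi'$. Cover $[cT,2T]$ by a bounded number of intervals $[m_0,(1+\eps)m_0]$, and take an $\eps$-net of the unit sphere with at most $(3/\eps)^\Delta$ points. If $Y_i>x\ge0$, then $x<c'T$, and $u^T\Xi_i(m)>(1-\eps)\sqrt{2m_0x}$ for some $u$ in the net and some $m$ in one of the intervals. Apply Doob's inequality with $\theta=(1-\eps)(1+\eps)^{-2}\sqrt{2x/m_0}$, choosing $c'$ so small that $(1-\sqrt2\,\theta)^{-1}\le1+\eps$. This gives $\mathrm P(Y_i>x)\le C^\Delta e^{-(1-4\eps)x}$. By independence,
\begin{equation}\label{eq:mgf}
\E e^{(1-5\eps)Y}\le C^\Delta .
\end{equation}

\medskip\noindent\textbf{Step 4.}
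The partition $\bP$ may vary over $T\le n\le2T$. However, its blocks are components of nested induced subgraphs, so any two are nested or disjoint, and at most $2(2T)^\gamma$ different true blocks occur. Describe $P\succ\bP$ by listing the relabeled true blocks and the pairs of true blocks that $P$ joins, each pair with the label of the block that contains it. The list has at most $\Delta$ items, each with at most $CT^{2\gamma}$ possible values. It determines $\Delta$ and $Y$, and for given $n$ it determines $P$.

Let $\Omega_T$ be the sum of $C^\Delta T^{-\Delta/2}e^{(1+\eps)Y}$ over all lists that occur for some $T\le n\le2T$. By \eqref{eq:super} and Step 3, $\sum_{P\succ\bP}w(P)/w(\bP)\le\Omega_T$ throughout this range. Put $a=(1-5\eps)/(1+\eps)$, with $\eps$ so small that $a/2>2\gamma$. Subadditivity of $x\mapsto x^a$ and \eqref{eq:mgf} give
\[
\E\,\Omega_T^a\le\sum_{\Delta\ge1}\big(CT^{2\gamma-a/2}\big)^\Delta=O\big(T^{2\gamma-a/2}\big).
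\]
By Markov's inequality and the Borel--Cantelli lemma, $\Omega_T\le T^{(2\gamma+\eps)/a-1/2}$ for all large powers of $2$, w.p.~$1$. Letting $\eps\to0$ along a sequence proves Part 2. The final assertions follow by combining the two parts.
\end{proof}

\section{Conclusion}

Under a sufficient complexity penalty, the consistency of OBFS reduces to a comparison within each true block: every way of splitting or relabeling the block must lose more fit than it saves in penalty. This criterion remains exact with exponentially many features, growing blocks and unbalanced classes. It also exposes a limitation of the method. OBFS pays for every covariance in a block, so it fails on long chains that thresholding the sample covariance \citep{BL} would recover.

\citet{FD20} suggest that their full-rank condition might be relaxed. It cannot simply be deleted. Let $p=2$ and $X_1=X_2\sim N(\mu_y,1)$ in class $y$, with $\mu_0\ne\mu_1$ and $\rho_0\to1/2$. Use a fixed model with compatible hyperparameters, $S=I$, $\zeta=0$ and the uniform prior. For $A=\{1,2\}$ and a subsample with sample variance $\hat\sigma^2$, we have $|S^{A*}|=2m\hat\sigma^2+O(1)$, and \eqref{eq:M} gives
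\[
\log\cM(A)=\frac m2\log m-m\log(2\pi e)-\frac m2\log(2\hat\sigma^2)+O(\log m).
\]
Partitions into singletons have $\log\cM(P)=O(n)$ and are negligible. The log posterior odds that $A$ is bad rather than good equal $\frac n2\{\log2-\log(1+(\mu_0-\mu_1)^2/4)\}+o(n)$ w.p.~$1$. A marker that is recorded twice is therefore eventually discarded whenever its shift is below two standard deviations.

Several questions remain. Theorem~\ref{thm:main} does not cover $\tau_n\to1$, and we have identified the best constant in Condition (vi) only in the setting of Theorem~\ref{thm:uniform}. We also do not know whether the extra factor $\log n$ in Condition (v) is needed when the block size is unrestricted.

\begin{thebibliography}{99}
\bibitem[Bickel and Levina(2008)]{BL} Bickel, P.~J. and Levina, E. (2008). Covariance regularization by thresholding. \emph{Annals of Statistics}, 36, 2577--2604.
\bibitem[Broto et~al.(2019)]{BBCM} Broto, B., Bachoc, F., Clouvel, L. and Martinez, J.-M. (2019). Block-diagonal covariance estimation and application to the Shapley effects in sensitivity analysis. arXiv:1907.12780.
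\bibitem[Dalton(2013)]{D13} Dalton, L.~A. (2013). Optimal Bayesian feature selection. In \emph{IEEE Global Conference on Signal and Information Processing}.
\bibitem[Dawid and Lauritzen(1993)]{DL} Dawid, A.~P. and Lauritzen, S.~L. (1993). Hyper Markov laws in the statistical analysis of decomposable graphical models. \emph{Annals of Statistics}, 21, 1272--1317.
\bibitem[Foroughi pour and Dalton(2018)]{FD18} Foroughi pour, A. and Dalton, L.~A. (2018). Heuristic algorithms for feature selection under Bayesian models with block-diagonal covariance structure. \emph{BMC Bioinformatics}, 19.
\bibitem[Foroughi pour and Dalton(2019)]{FD19} Foroughi pour, A. and Dalton, L.~A. (2019). Theory of optimal Bayesian feature filtering. arXiv:1909.03637.
\bibitem[Foroughi pour and Dalton(2020)]{FD20} Foroughi pour, A. and Dalton, L.~A. (2020). On the consistency of optimal Bayesian feature selection in the presence of correlations. arXiv:2002.00120.
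\bibitem[Hannan and Quinn(1979)]{HQ} Hannan, E.~J. and Quinn, B.~G. (1979). The determination of the order of an autoregression. \emph{Journal of the Royal Statistical Society B}, 41, 190--195.
\bibitem[Hartman and Wintner(1941)]{HW} Hartman, P. and Wintner, A. (1941). On the law of the iterated logarithm. \emph{American Journal of Mathematics}, 63, 169--176.
\bibitem[Lee and Cao(2020)]{LC} Lee, K. and Cao, X. (2020). Bayesian inference for high-dimensional decomposable graphs. arXiv:2004.08102.
\bibitem[Marrelec and Giron(2021)]{MG} Marrelec, G. and Giron, A. (2021). Automated extraction of mutual independence patterns using Bayesian comparison of partition models. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 43.
\bibitem[Nazari and Arashi(2026)]{NA} Nazari, S. and Arashi, M. (2026). Nonparanormal Bayesian learning of directed acyclic graphs under gamma and inverse-gamma innovation priors: closed-form scores and informed sampling. arXiv:2609.13008.
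\bibitem[Niu et~al.(2019)]{NPM} Niu, Y., Pati, D. and Mallick, B.~K. (2019). Bayesian graph selection consistency under model misspecification. arXiv:1901.04134.
\bibitem[Schwarz(1978)]{S78} Schwarz, G. (1978). Estimating the dimension of a model. \emph{Annals of Statistics}, 6, 461--464.
\end{thebibliography}

\end{document}
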